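\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,a4wide}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}
\newtcolorbox[auto counter]{example}[1]{breakable,sharp corners,colframe=gray!25,colback=gray!5,coltitle=black,fonttitle=\bfseries,parbox=false,title=Example~\thetcbcounter.,label=#1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\da}{\,\mathrm{d}a}
\newcommand{\avg}{\bar{\nabla}}
\DeclareMathOperator{\diag}{diag}

\title{Double robustness: open to every link function\\ when the treatment is continuous}
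\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of a treatment effect remain consistent when one of two nuisance functions is wrong. For the partially linear model they are classical if the link function is the identity or the logarithm. For the logit link they were first shown not to exist, and later found by replacing the propensity score with a different nuisance function. Whether such a replacement can rescue other links, the probit in particular, has remained unresolved.

We show that the answer depends on the treatment. If the treatment is continuous, then every smooth link with positive derivative has a doubly robust estimating function. The resulting estimator has error of order $n^{-1/2}$ plus the product of the two nuisance errors. For the probit link, no estimator achieves this with the propensity score as second nuisance. If the treatment takes finitely many values, we give an exact criterion, which the probit and complementary log-log links fail for any number of values. If the treatment is binary, the doubly robust links are exactly those whose inverse has constant Schwarzian derivative.
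\end{abstract}

\section{Introduction}

Doubly robust estimators are the standard tool for estimating a treatment effect when confounding is removed with machine learning \citep{robins2001,chernozhukov2018}. They rely on two nuisance functions, usually one for the outcome and one for the treatment. Their bias is bounded by the product of the two errors, so that a good fit of one function makes up for a poor fit of the other.

The textbook case is the partially linear model, in which a link function of the mean outcome is the sum of a linear treatment effect and an arbitrary baseline function of the covariates. For the identity and log links, the baseline and the propensity score form a doubly robust pair \citep{robins1992,robins2001}. For general links one can construct orthogonal estimating functions, but their bias contains the square of the outcome error \citep{nekipelov2022,vansteelandt2022}. For the logit link, \citet{robins2001} proved that no estimating function is doubly robust with respect to this pair.

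That turned out to be a statement about the pair. If the propensity score is replaced by the distribution of the treatment among units with outcome zero, the logit link does become doubly robust \citep{chen2007,tchetgen2010,tan2019,liu2021}. It is then natural to ask which links are doubly robust for \emph{some} choice of the second nuisance. To our knowledge this has not been decided even for the probit. The tangent space criterion of \citet{ying2024} and the lower bounds of \citet{jin2025} take the nuisances as given. \citet{rotnitzky2021} characterize the parameters of nonparametric models whose bias is exactly bilinear, and note that a ``characterization of the class of all parameters that admit rate doubly robust estimators remains an open question''.

In this paper we settle the existence question for the partially linear model. Our approach comes from \citet{heskes2025}, who determined the loss functions with an exact bias-variance decomposition. He perturbs a distribution while holding its central prediction fixed, and deduces that the interaction between label and prediction must be an inner product of two separate functions. A change of variables then brings the loss into standard form. We apply this idea with the true and the guessed baseline in the roles of label and prediction. Section~\ref{sec_link} describes the model, and Section~\ref{sec_dr} reduces double robustness to such a factorization. For a discrete treatment the inner product is finite-dimensional, and Section~\ref{sec_discrete} shows that this severely restricts the link. Section~\ref{sec_exist} contains our main result: for a continuous treatment, the required change of variables can be constructed for every link. Section~\ref{sec_relax} considers other outcomes, regression functions, and nuisances. Proofs are collected in the appendix.

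\section{Link Functions}\label{sec_link}

We observe independent copies of $(X,A,Y)$, with covariates $X$, treatment $A \in \cA$, and, until Section~\ref{sec_relax}, a binary outcome $Y$. The model states that
\begin{equation}
\E[Y \mid A,X] = h(\theta A + \omega(X)) \: .
\label{eq_model}
\end{equation}
The effect $\theta \in \Theta$ is the target and the baseline $\omega(x) \in \Omega$ is an unknown function. Here $\Theta$ and $\Omega$ are compact intervals of positive length, with $0 \in \Theta$. The inverse link $h$ is known. We assume throughout that, on a neighborhood of $\Omega + \Theta$, it is smooth (infinitely differentiable), takes values in $(0,1)$, and has $h' > 0$.

\begin{example}{ex_links}
The identity, log, and logit links correspond to $h(t) = t$, $h(t) = e^t$, and $h(t) = 1/(1+e^{-t})$. The probit link has $h = \Phi$, the standard normal distribution function. The complementary log-log link has $h(t) = 1 - \exp(-e^t)$.
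\end{example}

The set $\cA$ is either the interval $[0,1]$ or a subset of it with $2 \leq K < \infty$ elements. In the second case $\int \cdot \da$ denotes a sum. We fix an integer $r \geq 1$ and write $\cF$ for the strictly positive probability densities on $\cA$, required to be of class $C^r$ when $\cA = [0,1]$. The propensity score $f(\cdot \mid x) \in \cF$ is the density of $A$ given $X = x$.

We place no structure on the nuisance functions and judge an estimate $\hat{\omega}$ only by its error $e_\omega = \{\E[\hat{\omega}(X) - \omega(X)]^2\}^{1/2}$, as in \citet{balakrishnan2023}. For the probit link, even perfect knowledge of the propensity score does not make up for a poor $\hat{\omega}$.

\begin{restatable}{proposition}{thlower}\label{th_lower}
Let $h = \Phi$, let $X$ and $A$ be independent and uniform on $[0,1]$, and let $\hat{\omega}$ equal a constant in the interior of $\Omega$. For every $\gamma > 0$ there is a $c > 0$ such that, for all large $n$, every estimator based on $n$ observations satisfies
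\[
\sup \E |\hat{\theta} - \theta| \geq c\, n^{-2\gamma} \: ,
\]
with the supremum over $\theta \in \Theta$ and baselines with $e_\omega \leq n^{-\gamma}$.
\end{restatable}

The proof combines the attenuation of probit coefficients by Gaussian heterogeneity \citep{yatchew1985} with a mixture construction in the style of \citet{robins1997}. To remove the term $e_\omega^2$, we must therefore look beyond the propensity score.

\section{Double Robustness}\label{sec_dr}

In the constructions cited above, the nuisances are evaluated at each covariate value separately. We keep this convention and drop $x$ from the notation. The law of $(A,Y)$ is then determined by $\eta = (\theta,\omega) \in \cE = \Theta \times \Omega$ and $f \in \cF$, and we write $\mu(a,\eta) = h(\theta a + \omega)$.

\begin{definition}\label{def_dr}
A \emph{partner} of the baseline is a map $\beta: \cE \times \cF \rightarrow B$, with $B$ an arbitrary set, such that $\beta(\eta,\cdot)$ is onto $B$ for every $\eta$. A \emph{doubly robust estimating function} is a family of bounded measurable functions $m(a,y;\theta,\omega,b)$ of $(a,y)$, none of which vanishes almost everywhere, such that
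\[
\E_{\theta,\omega,f}\, m(A,Y;\theta,\omega',b') = 0 \quad \text{whenever } \omega' = \omega \text{ or } b' = \beta(\theta,\omega,f) \: .
\]
It is \emph{informative} if, with its arguments held at their true values, its expectation always has a nonzero derivative with respect to the $\theta$ that generates the data.
\end{definition}

The condition on $\beta$ is the variation independence of \citet{robins2001}: the value of the partner does not restrict $\theta$ or $\omega$. It prevents the partner from containing a second copy of the baseline. We call a link doubly robust if it has a doubly robust estimating function for some partner.

\begin{example}{ex_logit}
For the logit link, take as partner the density of $A$ given $Y = 0$, that is, $b(a) \propto f(a)/(1 + e^{\theta a + \omega})$. With $\bar{a}$ such that $\int (a - \bar{a}) \da = 0$, let
\[
m(a,y;\theta,\omega',b') = \frac{a - \bar{a}}{b'(a)} \left[ y\, e^{-\theta a - \omega'} - (1-y) \right] .
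\]
Its expectation is proportional to $(e^{\omega - \omega'} - 1) \int (a - \bar{a})\, b(a)/b'(a) \da$, which vanishes if either guess is right.

This partner has three useful properties. For fixed $\eta$, the map from $f$ to $b$ is a bijection of $\cF$. When $\theta = 0$, it is the identity. And $b$ can be identified without knowing $\eta$, from the equations $\E[(1-Y) v(A)/b(A)] = 0$ for all bounded $v$ with $\int v \da = 0$.
\end{example}

Although partners can be arbitrary maps, it suffices to consider those that divide the propensity score by a known function, as in this example.

\begin{restatable}{lemma}{thfactor}\label{th_factor}
A link is doubly robust if and only if there are a tilt $k$ and a weight $d$ such that
\begin{equation}
\int k(a,\theta,\omega)\, d(a,\theta,\omega') \left[ \mu(a,\theta,\omega) - \mu(a,\theta,\omega') \right] \da = 0 \quad \text{for all } \theta, \omega, \omega' \: .
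\label{eq_factor}
\end{equation}
Here each $k(\cdot,\eta)$ is a positive multiple of an element of $\cF$, and each $d(\cdot,\eta)$ is bounded, measurable, and not almost everywhere zero. We can then take
\begin{equation}
\beta(\eta,f) = \frac{f/k(\cdot,\eta)}{\int f(a)/k(a,\eta) \da} \quad \text{and} \quad m(a,y;\eta,b) = \frac{d(a,\eta)}{b(a)} \left[ y - \mu(a,\eta) \right] .
\label{eq_standard}
\end{equation}
An informative estimating function exists if and only if $k$ and $d$ can be chosen such that also $\int k(a,\eta)\, d(a,\eta)\, \partial_\theta \mu(a,\eta) \da \neq 0$ for all $\eta$.
\end{restatable}

The proof uses two perturbations. Changing $f$ with the baseline fixed forces $m$ to be a weighted residual. Changing the baseline with the partner fixed makes the propensity score move, and its path is the tilt. The constraint lies in the separation of the arguments: $k$ sees only the true baseline, and $d$ only the guess.

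\section{Discrete Treatments}\label{sec_discrete}

Let $\cA = \{a_1,\ldots,a_K\}$ and $D(\eta) = \diag(\mu(a_1,\eta),\ldots,\mu(a_K,\eta))$. The left-hand side of~(\ref{eq_factor}) is now an inner product in $\R^{2K}$ between a function of $\omega$ and a function of $\omega'$. As in \citet{heskes2025}, each factor must lie in a subspace that does not depend on the other argument.

\begin{restatable}{theorem}{thfinite}\label{th_finite}
With $K$ treatment values, a link is doubly robust if and only if for each $\theta$ there are matrices $M$ and $N$, with $K$ columns and at most $2K$ rows, that have the following property. For every $\omega$, the matrix $M + N D(\theta,\omega)$ has a right null vector $k$ with positive entries and a left null vector $\ell$ with $N^\top \ell \neq 0$. An informative estimating function exists if and only if these can be chosen with $\ell^\top N (\partial_\theta D) k \neq 0$.

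If such matrices exist at $\theta$, then a nonzero polynomial of degree at most one in each variable vanishes at $(\mu(a_1,\theta,\omega),\ldots,\mu(a_K,\theta,\omega))$ for all $\omega \in \Omega$.
\end{restatable}

Polynomial relations of this kind also govern binary panel models with fixed effects \citep{chamberlain2010,davezies2023}. For $K = 2$ they can be solved explicitly. We call a link \emph{projective} if the Schwarzian derivative $Sh = h'''/h' - \frac{3}{2} (h''/h')^2$ is constant on $\Omega + \Theta$. Equivalently, $h(t)$ is a fractional linear function of $t$, $e^{ct}$, or $\tan(ct)$. The identity, log, and logit links are all projective.

\begin{restatable}{corollary}{thbinary}\label{th_binary}
For $\cA = \{0,1\}$, a link is doubly robust if and only if it is projective. A projective link has an informative doubly robust estimating function for every $\cA$.
\end{restatable}

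\begin{example}{ex_three}
Additional treatment values can help. The square root link, $h(t) = t^2$, is not projective. For $\cA = \{0,\frac12,1\}$ and $\theta \neq 0$, take $k = 1$ and $d = (1,-2,1)$. Then $\int d\, \mu \da = \theta^2/2$ does not depend on $\omega$, so that~(\ref{eq_factor}) holds and the estimating function is informative. At $\theta = 0$ we can take $d = (-1,0,1)$.
\end{example}

For the last two links of Example~\ref{ex_links}, no finite number of values is enough.

\begin{restatable}{corollary}{thprobit}\label{th_probit}
If $\cA$ is finite, the probit and complementary log-log links are not doubly robust. Equation~(\ref{eq_factor}) has no solution at any $\theta \neq 0$ for the former, and has one for at most finitely many $\theta$ for the latter.
\end{restatable}

\section{Existence}\label{sec_exist}

One might expect Corollary~\ref{th_probit} to survive the passage to a continuum of treatment values. Our main theorem shows that the obstruction disappears, for all links.

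\begin{restatable}{theorem}{thmain}\label{th_main}
Let $\cA = [0,1]$ and $0 < \epsilon < 1$. For every link there is a tilt $k \in C^r([0,1] \times \cE)$, with $|k - 1| \leq \epsilon$ everywhere and $k = 1$ when $\theta = 0$, that has the following property. For every smooth $F: \cE \rightarrow \R$ there is a weight $d_F \in C^r([0,1] \times \cE)$ such that
\begin{equation}
\int k(a,\eta)\, d_F(a,\eta') \left[ \mu(a,\eta) - \mu(a,\eta') \right] \da = \theta F(\eta) - \theta' F(\eta')
\label{eq_main}
\end{equation}
for all $\eta = (\theta,\omega)$ and $\eta' = (\theta',\omega')$ in $\cE$. In particular, taking $F = 1$, every link has an informative doubly robust estimating function.
\end{restatable}

The idea of the proof is to build the inner product one coordinate at a time. We give each Chebyshev polynomial in $\eta$ its own short interval of treatment values, on which both $k$ and $d$ oscillate. The oscillation in $d$ has mean zero, so it picks up almost nothing except the matching oscillation in $k$. The interval thus contributes one product of a function of $\eta$ and a function of $\eta'$. Sums of such products give any smooth function of $(\eta,\eta')$, including the one that cancels the nonlinearity of the link. The remaining error is a small perturbation of an invertible operator, and a Neumann series removes it exactly. The use of fast oscillations that act only through their products is familiar from \citet{nash1954}.

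The partner~(\ref{eq_standard}) built from this tilt has the first two properties listed in Example~\ref{ex_logit}. It also has the third.

\begin{restatable}{proposition}{thidentify}\label{th_identify}
For the tilt constructed in the proof of Theorem~\ref{th_main}, there is a fixed family $\Xi$ of bounded functions such that, for every $(\eta,f)$, the partner $\beta(\eta,f)$ is the only $b' \in \cF$ with
\[
\E_{\eta,f} \left[ \xi(A,Y)/b'(A) \right] = 0 \quad \text{for all } \xi \in \Xi \: .
\]
\end{restatable}

We now restore the covariates. Take $\epsilon = 1/2$ and $F = 1$, let $m$ be as in~(\ref{eq_standard}), and let $b(\cdot \mid x)$ be the true partner at $x$. Suppose that estimates $\hat{\omega}(x) \in \Omega$ and $\hat{b}(\cdot \mid x) \in \cF$ have been fitted on a separate sample, so that we can treat them as fixed. Put $e_b = \{\E \int [\hat{b}(a \mid X) - b(a \mid X)]^2 \da\}^{1/2}$ and
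\[
\Lambda_n(t) = \frac{1}{n} \sum_{i=1}^n \left[ Y_i - h(t A_i + \hat{\omega}(X_i)) \right] , \qquad \Psi_n(t) = \frac{1}{n} \sum_{i=1}^n m\big(A_i,Y_i;t,\hat{\omega}(X_i),\hat{b}(\cdot \mid X_i)\big) \: .
\]
Let $\tilde{\theta}$ minimize $|\Lambda_n(t)|$, and let $\hat{\theta}$ minimize $|\Psi_n(t)| + |t - \tilde{\theta}|/3$, both over $\Theta$. The penalty selects the right root of $\Psi_n$ when $\hat{b}$ is far off.

\begin{restatable}{corollary}{thrate}\label{th_rate}
Let $\cA = [0,1]$, and suppose that $f$ and $\hat{b}$ are bounded below by $\rho > 0$. For every link,
\[
\E |\hat{\theta} - \theta| \leq C \left( e_\omega e_b + n^{-1/2} \right) ,
\]
where $C$ depends only on $h$, $\Theta$, $\Omega$, $r$, and $\rho$.
\end{restatable}

Neither error needs to be small: the rate is $n^{-1/2}$ as soon as one of the two estimates is correct. This does not conflict with Proposition~\ref{th_lower}, because knowing $f$ is not the same as knowing $b$ when $\theta \neq 0$. As with the logit link, the estimator gains in problems where $b$ is easier to learn than the baseline.

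\section{Relaxing the Assumptions}\label{sec_relax}

The outcome need not be binary. Our constructions use only its conditional mean, and Corollary~\ref{th_rate} holds for any bounded outcome, with $C$ depending on the bound. The negative results of Section~\ref{sec_discrete} also carry over when the law of $Y$ given $A$ is unrestricted apart from its mean, which lies strictly between the extreme outcomes. A function with zero expectation under all laws with mean $\mu$ is a multiple of $y - \mu$, as one sees from laws on at most two points. This is all that the proof of Lemma~\ref{th_factor} needs.

Nor does existence depend on the form of~(\ref{eq_model}). For a smooth function $u$ of $\eta$, define
\begin{equation}
\avg u(\eta,\eta') = \int_0^1 \nabla u(\eta' + s(\eta - \eta')) \,\mathrm{d}s \: , \quad \text{so that} \quad u(\eta) - u(\eta') = (\eta - \eta')^\top \avg u(\eta,\eta') \: .
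\label{eq_average}
\end{equation}

\begin{restatable}{proposition}{thgeneral}\label{th_general}
Let $\cE$ be a compact box in $\R^p$ and let $\mu$ be smooth on $[0,1] \times \cE$. Suppose that there are $a_1,\ldots,a_p \in [0,1)$ such that the vectors $\avg \mu(a_j,\eta,\eta')$ are linearly independent for all $\eta$ and $\eta'$. Then there is a positive $k \in C^r$ such that every smooth $\tau: \cE \rightarrow \R$ has a weight $d \in C^r$ with
\[
\int k(a,\eta)\, d(a,\eta') \left[ \mu(a,\eta) - \mu(a,\eta') \right] \da = \tau(\eta) - \tau(\eta') \: .
\]
\end{restatable}

\begin{example}{ex_features}
The condition holds for $\mu(a,\eta) = h(\eta^\top \phi(a))$ with $p$ linearly independent smooth features $\phi$, since $\avg \mu(a,\eta,\eta')$ is then a positive multiple of $\phi(a)$. If the coefficients $\eta(x)$ vary with the covariates while $\tau(\eta(x))$ stays constant, then~(\ref{eq_standard}) is a doubly robust estimating function for that constant.
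\end{example}

Finally, we have always taken the baseline as the first nuisance. Giving this up does not rescue the probit link for a discrete treatment.

\begin{restatable}{proposition}{thpairs}\label{th_pairs}
Let $\cA$ be finite and fix $\theta$. Let $(\alpha,\beta)$ be a continuous open map from $\Omega \times \cF$ onto a product of two topological spaces. Suppose that for every pair of values $(u,v)$ some nonzero function of $(A,Y)$ has mean zero whenever $\alpha(\omega,f) = u$ or $\beta(\omega,f) = v$. Then the functions $\mu(a,\theta,\cdot)$, $a \in \cA$, satisfy a nontrivial polynomial equation on some interval. For the probit link and $\theta \neq 0$ this is impossible.
\end{restatable}

\section{Conclusion}

Double robustness in the partially linear model comes down to the factorization~(\ref{eq_factor}), and the number of treatment values decides how restrictive it is. With two values it singles out the projective links, which explains the special role of the identity, log, and logit. With any finite number it still excludes the probit. With a continuum it excludes no link at all. So, for a continuous treatment, no impossibility theorem can follow from variation independence alone, even if the partner must be identified by moment equations and must equal the propensity score in the absence of an effect.

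Our main result is one of existence. The tilt oscillates rapidly in the treatment, the constant in Corollary~\ref{th_rate} may be very large, and we do not claim that the partner is easy to model in applications. The negative results for discrete treatments concern estimating functions whose nuisances are evaluated at each covariate value separately. It would be interesting to find the least oscillatory tilt for the probit link, and to know whether a doubly robust estimator for it can also be efficient.

\section*{Appendix}

We restate each result and give its proof.

\thlower*
\begin{proof}
Let $\hat{\omega} = \omega_0$, fix $\theta_0 \neq 0$ in the interior of $\Theta$, and put $\sigma = n^{-\gamma}/2$ and $\theta_1 = \theta_0 \sqrt{1 + \sigma^2}$. For standard normal $Z$,
\[
\E\, \Phi\big(\theta_1 a + \omega_0 \sqrt{1 + \sigma^2} + \sigma Z\big) = \Phi(\theta_0 a + \omega_0) \: .
\]
Let $W$ be $\omega_0 \sqrt{1 + \sigma^2} + \sigma Z$ clipped to $\Omega$. For large $n$ we have $\theta_1 \in \Theta$ and $\E (W - \omega_0)^2 < 4 \sigma^2$, and clipping has probability at most $2 e^{-c'/\sigma^2}$ for some $c' > 0$.

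We compare $(\theta_0,\omega_0)$ with the following mixture. The effect is $\theta_1$, and the baseline equals an independent copy of $W$ on each of $J$ equal subintervals of $[0,1]$. As $J \rightarrow \infty$, with probability tending to one, $e_\omega \leq 2\sigma$ and the $n$ covariates fall in different subintervals. Given such covariates and the treatments, the outcomes under the mixture are independent, with means within $2 e^{-c'/\sigma^2}$ of $\Phi(\theta_0 A_i + \omega_0)$. Hence, for large $n$ and then large $J$, the mixture conditioned on $e_\omega \leq 2\sigma$ is within total variation distance $1/2$ of the law under $(\theta_0,\omega_0)$. By the triangle inequality, the two risks of any estimator sum to at least $|\theta_1 - \theta_0|/2$, which is of order $\sigma^2$.
\end{proof}

\thfactor*
\begin{proof}
Let $m$ be doubly robust and fix $b_0 \in B$. Since $y$ is binary, we can write
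\[
m(a,y;\eta,b_0) = m_0(a,\eta) + d(a,\eta) [y - \mu(a,\eta)] \: .
\]
Keeping $\eta$ fixed and varying $f$ gives $\int f m_0 \da = 0$ for all $f \in \cF$, so $m_0 = 0$ almost everywhere. Thus $d(\cdot,\eta)$ is not almost everywhere zero. For each $\eta$, choose $k(\cdot,\eta) \in \cF$ with $\beta(\eta,k(\cdot,\eta)) = b_0$. The expectation of $m(A,Y;\theta,\omega',b_0)$ under $(\eta,k(\cdot,\eta))$ must vanish, which is~(\ref{eq_factor}). At this law, the derivative in Definition~\ref{def_dr} equals $\int k\, d\, \partial_\theta \mu \da$.

Conversely, the map $\beta(\eta,\cdot)$ in~(\ref{eq_standard}) is a bijection of $\cF$, with inverse $f = c\, b\, k(\cdot,\eta)$, where $c = 1/\int b k \da$. We have
\begin{equation}
\E_{\eta,f}\, m(A,Y;\eta',b') = c \int \frac{b(a)}{b'(a)}\, k(a,\eta)\, d(a,\eta') \left[ \mu(a,\eta) - \mu(a,\eta') \right] \da \: .
\label{eq_mean}
\end{equation}
For $\theta' = \theta$, this vanishes if $\omega' = \omega$, and by~(\ref{eq_factor}) also if $b' = b$. The derivative in Definition~\ref{def_dr} equals $c \int k\, d\, \partial_\theta \mu \da$.
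\end{proof}

\thfinite*
\begin{proof}
We fix $\theta$, omit it, and view $k$ and $d$ as vectors in $\R^K$. Equation~(\ref{eq_factor}) reads
\[
\begin{pmatrix} -d(\omega')^\top D(\omega') & d(\omega')^\top \end{pmatrix} \begin{pmatrix} k(\omega) \\ D(\omega) k(\omega) \end{pmatrix} = 0 \: .
\]
Let the rows of $(M \;\; N)$ be a basis for the span of the row vectors on the left, as $\omega'$ ranges over $\Omega$. Then $[M + N D(\omega)] k(\omega) = 0$. Each of these row vectors equals $\ell(\omega')^\top (M \;\; N)$ for some $\ell(\omega')$. This gives $N^\top \ell(\omega') = d(\omega') \neq 0$ and $\ell(\omega')^\top [M + N D(\omega')] = 0$.

Conversely, given such null vectors, both $\ell(\omega')^\top [M + N D(\omega)] k(\omega)$ and $\ell(\omega')^\top [M + N D(\omega')] k(\omega)$ vanish. Their difference is~(\ref{eq_factor}) with $d = N^\top \ell$. In both directions, $\ell^\top N (\partial_\theta D) k = \int k\, d\, \partial_\theta \mu \da$, so that Lemma~\ref{th_factor} yields the two equivalences.

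For the last claim, let $R \geq 1$ be the maximal rank of $M + N \diag(t)$ over $t \in \R^K$. Suppose that $Z = M + N D(\omega)$ has rank $R$, and choose $U$ and $V$ with $U^\top Z V = I_R$. Pick $j$ with $d_j \neq 0$, and let $e_j$ be the $j$th unit vector. Since $Z k = 0$ and $\ell^\top Z = 0$,
\[
\det \left[ (U \;\; \ell)^\top \big(Z + s N e_j e_j^\top\big) (V \;\; k) \right] = s\, d_j k_j + O(s^2) \: .
\]
This is nonzero for small $s \neq 0$, contradicting the maximality of $R$. So all $R \times R$ minors of $M + N \diag(t)$ vanish at $\diag(t) = D(\omega)$, for every $\omega$. At least one of these minors is a nonzero polynomial in $t$. It has degree at most one in each $t_j$, because $t_j$ occurs in only one column.
\end{proof}

\thbinary*
\begin{proof}
Let the link be doubly robust for $\cA = \{0,1\}$. By Theorem~\ref{th_finite}, for each $\theta$ there are constants, not all zero, with
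\[
c_0 + c_1 h(\omega) + c_2 h(\omega + \theta) + c_3 h(\omega) h(\omega + \theta) = 0 \quad \text{on } \Omega \: .
\]
If $c_0 c_3 = c_1 c_2$, the left-hand side is a product of nonzero affine functions of $h(\omega)$ and of $h(\omega + \theta)$. It then has at most two zeros, since $h$ is strictly increasing. So $c_0 c_3 \neq c_1 c_2$, and $h(\omega + \theta)$ is an invertible fractional linear function of $h(\omega)$. Such functions preserve the Schwarzian derivative, whence $Sh(\omega + \theta) = Sh(\omega)$. Thus $Sh$ is constant on each interval $\omega + \Theta$. These intervals overlap for nearby $\omega$, so it is constant on $\Omega + \Theta$.

Conversely, let $Sh$ be constant. The functions $u = (h')^{-1/2}$ and $v = h u$ both solve $y'' = -\frac12 (Sh)\, y$, and $v' u - v u' = 1$. Let $\sigma$ be the solution of this constant coefficient equation with $\sigma(0) = 0$ and $\sigma'(0) = 1$. Comparing initial values at $t = t'$ gives
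\[
u(t)\, u(t') \left[ h(t) - h(t') \right] = v(t) u(t') - v(t') u(t) = \sigma(t - t') \: .
\]
Take $k(a,\eta) = u(\theta a + \omega)$ and $d(a,\eta) = (a - \bar{a})\, u(\theta a + \omega)$. The left-hand side of~(\ref{eq_factor}) becomes $\sigma(\omega - \omega') \int (a - \bar{a}) \da = 0$, and $\int k\, d\, \partial_\theta \mu \da = \int (a - \bar{a})\, a \da > 0$.
\end{proof}

\thprobit*
\begin{proof}
For the probit link we prove more than Theorem~\ref{th_finite} requires: for distinct real $s_1,\ldots,s_K$, the functions $\Phi(t + s_j)$ are algebraically independent. They are entire, so a relation on an interval would hold everywhere. We use the following theorem \citep{ostrowski1946,kolchin1968}. Let $\mathbb{F}$ be a field of meromorphic functions on $\mathbb{C}$ that contains the constants and is closed under differentiation. If meromorphic functions with derivatives in $\mathbb{F}$ are algebraically dependent over $\mathbb{F}$, then a nontrivial linear combination of them, with constant coefficients, lies in $\mathbb{F}$.

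Let $\mathbb{F}$ consist of the quotients of finite sums $\sum_i p_i(t) e^{q_i(t)}$, with $p_i$ complex polynomials and $q_i$ real polynomials. It contains every $\Phi'(t + s_j)$. Isolating the dominant exponent in numerator and denominator shows that any nonzero element of $\mathbb{F}$ has the form
\begin{equation}
Q(t)\, e^{q(t)} \big( 1 + O(e^{-c|t|}) \big) \quad \text{as } t \rightarrow -\infty \: ,
\label{eq_asymptotic}
\end{equation}
with $Q$ rational, $q$ a real polynomial, and $c > 0$. A nontrivial combination $\sum_i c_i \Phi(t + s_i)$ equals $c_j \Phi(t + s_j)(1 + O(e^{-c'|t|}))$, where $s_j$ is the largest shift with $c_j \neq 0$. Algebraic dependence would therefore give $\Phi(t)/\Phi'(t)$ the form~(\ref{eq_asymptotic}). This ratio has the asymptotic series $\sum_{i \geq 0} (-1)^i (2i-1)!!\, |t|^{-2i-1}$. So $q$ would be constant, and the series would be the Laurent series at infinity of a rational function. That is impossible, because the series diverges for every $t$.

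For the complementary log-log link, the relation in Theorem~\ref{th_finite} is a linear dependence among the functions
\[
\prod_{a \in S} \left[ 1 - \mu(a,\theta,\omega) \right] = \exp \Big( - e^\omega \sum_{a \in S} e^{\theta a} \Big) \: , \qquad S \subseteq \cA \: .
\]
These are linearly independent unless two of the sums coincide. Each coincidence is a nontrivial analytic equation in $\theta$, and has finitely many solutions in $\Theta$.
\end{proof}

\thmain*
\begin{proof}
We first reduce~(\ref{eq_main}) to a linear system. Write $\mu(a,\eta) = h(\omega) + \theta g(a,\eta)$, with the smooth function $g(a,\eta) = \int_0^a h'(\theta s + \omega) \,\mathrm{d}s$. In the notation of~(\ref{eq_average}), let
\[
\Gamma(a,\eta,\eta') = \avg g(a,\eta,\eta') \quad \text{and} \quad G(a,\eta,\eta') = \avg \mu(a,\eta,\eta') = H(a,\eta,\eta') \begin{pmatrix} a \\ 1 \end{pmatrix} .
\]
The function $H$ is an average of values of $h'$, so it is smooth and positive. We look for a tilt of the form $k = 1 + \theta \kappa$. Suppose that, for given $\eta'$, a function $d$ of $a$ satisfies $\int d \da = 0$ and
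\begin{equation}
\begin{aligned}
\int d(a)\, g(a,\eta') \da & = F(\eta') \: , \\
\int d(a) \left[ \Gamma(a,\eta,\eta') + \kappa(a,\eta)\, G(a,\eta,\eta') \right] \da & = \avg F(\eta,\eta') \quad \text{for all } \eta \: .
\end{aligned}
\label{eq_system}
\end{equation}
Then the terms $h(\omega)$ and $h(\omega')$ integrate to zero against $d$, and
\begin{align*}
\int k\, d \left[ \mu(a,\eta) - \mu(a,\eta') \right] \da
& = \theta \int d\, g(a,\eta) \da - \theta' \int d\, g(a,\eta') \da + \theta (\eta - \eta')^\top \int d\, \kappa\, G \da \\
& = (\theta - \theta') \int d\, g(a,\eta') \da + \theta (\eta - \eta')^\top \int d\, [\Gamma + \kappa G] \da \\
& = (\theta - \theta') F(\eta') + \theta \left[ F(\eta) - F(\eta') \right] ,
\end{align*}
which is~(\ref{eq_main}). It remains to find a $\kappa$ for which~(\ref{eq_system}) can be solved.

\medskip\noindent\emph{A Banach algebra.}
Identify $\cE$ with $[-1,1]^2$ by rescaling each coordinate. For $\nu = (\nu_1,\nu_2) \in \{0,1,\ldots\}^2$, let $T_\nu(\eta)$ be the product of the Chebyshev polynomials of degrees $\nu_1$ and $\nu_2$ in the two rescaled coordinates, and let $w_\nu = (1 + \nu_1)(1 + \nu_2)$. Then $|T_\nu| \leq 1$ and $\sum_\nu w_\nu^{-2} < 4$. By Markov's inequality for polynomials, the derivatives of $T_\nu$ of order $i$ are $O(w_\nu^{2i})$. Put $q = 2r + 2$ and
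\[
\cW = \Big\{ u = \sum_\nu u_\nu T_\nu \;:\; \|u\| = \sum_\nu |u_\nu|\, w_\nu^{2q} < \infty \Big\} \: .
\]
In one variable, $T_i T_j = (T_{i+j} + T_{|i-j|})/2$ and $1 + i + j \leq (1+i)(1+j)$. Hence $\|uv\| \leq \|u\| \|v\|$, and $\cW$ is a Banach algebra.

The $u_\nu$ are the Fourier cosine coefficients of $u(\cos x_1,\cos x_2)$. For smooth $u$, integrating by parts $2q + 2$ times in each variable bounds $\|u\|$ by a constant times the $C^{4q+4}$ norm of $u$. Consequently, any smooth function of $(a,\eta,\eta')$, viewed as a function of $\eta$, defines a smooth map from $(a,\eta')$ into $\cW$. In particular, there is an $L$ such that $g(a,\eta') \in \R$, $\Gamma(a,\cdot,\eta') \in \cW^2$, and $G(a,\cdot,\eta') \in \cW^2$ are $L$-Lipschitz in $a$, for all $\eta'$. Product spaces carry the sum of the norms.

\medskip\noindent\emph{The tilt and the weights.}
Let $a_1 = 0$, $a_2 = 1/4$, and $0 < \delta \leq 1/4$. Inside each interval $[a_j,a_j + \delta]$, choose disjoint open intervals $I_{j\nu}$ of length $\lambda_\nu = \delta w_\nu^{-2}/4$. Fix a smooth $\psi$ with compact support in $(0,1)$, $\int \psi = 0$, and $\int \psi^2 = 1$. Let $\psi_{j\nu}$ be $\psi$ with its argument shifted and scaled so that $(0,1)$ becomes $I_{j\nu}$. Then
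\begin{equation}
\int \psi_{j\nu} \da = 0 \: , \qquad \int \psi_{j\nu}^2 \da = \lambda_\nu \: , \qquad \int |\psi_{j\nu}| \da \leq \lambda_\nu \: .
\label{eq_wavelet}
\end{equation}
With $\epsilon_0 = \epsilon/(\max_\Theta |\theta| \cdot \max |\psi|)$, which does not depend on $\delta$, define
\[
\kappa(a,\eta) = \epsilon_0 \sum_{j,\nu} w_\nu^{-q}\, T_\nu(\eta)\, \psi_{j\nu}(a) \: .
\]
The supports are disjoint, so $|\theta \kappa| \leq \epsilon$. For fixed $\delta$, each derivative in $a$ or $\eta$ costs a factor $O(w_\nu^2)$. The terms therefore have $C^r$ norm $O(w_\nu^{2r-q}) = O(w_\nu^{-2})$, and $\kappa \in C^r$.

Let $\psi_0 = -\chi'$, where $\chi \geq 0$ is smooth, nonzero, and compactly supported in $(1/2,1)$. Then $\kappa$ vanishes on the support of $\psi_0$. Moreover, $\int \psi_0 \da = 0$ and
\begin{equation}
\int \psi_0(a)\, g(a,\eta') \da = \int \chi(a)\, h'(\theta' a + \omega') \da > 0 \: .
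\label{eq_positive}
\end{equation}
For $z = (c,u_1,u_2) \in \R \times \cW^2$, define
\[
d_z(a) = c\, \psi_0(a) + \sum_{j,\nu} \frac{u_{j\nu}\, w_\nu^q}{\epsilon_0 \lambda_\nu}\, \psi_{j\nu}(a) \: .
\]
For fixed $\delta$, the terms have $C^r$ norm $O(|u_{j\nu}|\, w_\nu^{q+2+2r}) = O(|u_{j\nu}|\, w_\nu^{2q})$. So $z \mapsto d_z$ is a bounded linear map into $C^r([0,1])$, and $\int d_z \da = 0$.

\medskip\noindent\emph{Solving the system.}
Let $\cL_{\eta'} z$ be the pair of left-hand sides in~(\ref{eq_system}) for $d = d_z$, the second viewed as a function of $\eta$. We compare it with
\[
\cL^0_{\eta'} z = \left( c \int \psi_0\, g \da \: , \;\; c \int \psi_0\, \Gamma \da + u_1 G(a_1) + u_2 G(a_2) \right) ,
\]
where we suppress the arguments $\eta$ and $\eta'$. The operator $\cL^0_{\eta'}$ on $\R \times \cW^2$ does not depend on $\delta$. The matrix with columns $G(a_1)$ and $G(a_2)$ has determinant $(a_1 - a_2) H(a_1) H(a_2) \neq 0$. Its inverse has smooth entries, which are bounded in $\cW$ uniformly in $\eta'$. Using~(\ref{eq_positive}), we can solve first for $c$ and then for $(u_1,u_2)$. Hence $\cL^0_{\eta'}$ is invertible, and the norm of its inverse is at most some $C_0$ independent of $\eta'$ and $\delta$.

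The term $c\, \psi_0$ contributes equally to both operators. Consider the interval $I_{j\nu}$. Since $\psi_{j\nu}$ has mean zero, we may subtract $g(a_j)$ and $\Gamma(a_j)$ in the integrals of $d_z g$ and $d_z \Gamma$ over $I_{j\nu}$. By~(\ref{eq_wavelet}), each of these then has norm at most $|u_{j\nu}|\, w_\nu^q L \delta/\epsilon_0$. On $I_{j\nu}$ we also have $d_z \kappa = u_{j\nu} T_\nu \psi_{j\nu}^2/\lambda_\nu$, so that
\[
\Big\| \int_{I_{j\nu}} d_z\, \kappa\, G \da - u_{j\nu} T_\nu\, G(a_j) \Big\| \leq |u_{j\nu}|\, \|T_\nu\|\, L \delta = |u_{j\nu}|\, w_\nu^{2q} L \delta \: .
\]
Summing over $j$ and $\nu$, with $\sum_\nu u_{j\nu} T_\nu = u_j$, shows that $\cL_{\eta'}$ maps $\R \times \cW^2$ into itself and that
\[
\| \cL_{\eta'} - \cL^0_{\eta'} \| \leq (1 + 2/\epsilon_0)\, L \delta \: .
\]
We fix $\delta$ so small that this is at most $1/(2 C_0)$. By the Neumann series, $\cL_{\eta'}$ is then invertible for every $\eta'$. This choice of $\delta$, and hence the tilt, does not involve $F$.

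The function $d_F(\cdot,\eta') = d_{z(\eta')}$, with $z(\eta') = \cL_{\eta'}^{-1} \big( F(\eta'), \avg F(\cdot,\eta') \big)$, solves~(\ref{eq_system}). The same termwise bounds show that $\cL_{\eta'}$ is a bounded linear function of $(g,\Gamma,G) \in C([0,1];\R \times \cW^2 \times \cW^2)$, which in turn depends smoothly on $\eta'$. So $z(\eta')$ is smooth in $\eta'$, and $d_F$ is jointly of class $C^r$.

Finally, take $F = 1$. Setting $\theta' = \theta$ in~(\ref{eq_main}) gives~(\ref{eq_factor}). Differentiating~(\ref{eq_main}) with respect to $\theta$ at $\eta = \eta'$ gives $\int k\, d_F\, \partial_\theta \mu \da = 1$. Lemma~\ref{th_factor} completes the proof.
\end{proof}

\thidentify*
\begin{proof}
Let $v$ be bounded and measurable, and vanish on all but finitely many of the intervals $I_{j\nu}$. Then $F_v(\eta) = \int v(a) \kappa(a,\eta) \da$ is a polynomial, and $\int v\, k(\cdot,\eta) \da = \int v \da + \theta F_v(\eta)$. Let $v_0$ be twice the indicator of $[1/2,1]$, so that $\int v_0\, k(\cdot,\eta) \da = 1$ for all $\eta$. The family $\Xi$ consists of
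\[
\xi(a,y) = v(a) - v_0(a) \int v\, k(\cdot,\eta') - d_{F_v}(a,\eta') \left[ y - \mu(a,\eta') \right] ,
\]
for all such $v$ and all $\eta' \in \cE$. For the true partner we have $f/b = c\, k(\cdot,\eta)$, and~(\ref{eq_main}) gives
\[
\E_{\eta,f}[\xi/b] = c \left[ \int v\, k(\cdot,\eta) - \int v\, k(\cdot,\eta') - \theta F_v(\eta) + \theta' F_v(\eta') \right] = 0 \: .
\]
Conversely, let $b'$ satisfy all the equations. Those with index $\eta' = \eta$ read
\[
\int v \left[ f/b' - c'\, k(\cdot,\eta) \right] \da = 0 \: , \quad \text{with } c' = \int v_0\, f/b' \da \: .
\]
The bracket thus vanishes almost everywhere on each $I_{j\nu}$ and on the complement of their union. By continuity $b' \propto f/k(\cdot,\eta)$, that is, $b' = b$.
\end{proof}

\thrate*
\begin{proof}
Let $\Lambda$ and $\Psi$ be the expectations of $\Lambda_n$ and $\Psi_n$, and let $\Delta = \sup_\Theta |\Lambda_n - \Lambda| + \sup_\Theta |\Psi_n - \Psi|$. The summands and their derivatives in $t$ are bounded. Applying $\sup_\Theta |Z| \leq |Z(0)| + \int_\Theta |Z'(t)| \,\mathrm{d}t$ to both centered processes gives $\E \Delta \leq C n^{-1/2}$.

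Since $f \geq \rho$, we have $\E A \geq \rho/2$, and so $\Lambda' \leq -(\rho/2) \min h'$. Also $|\Lambda(\theta)| \leq C e_\omega$ and $|\Lambda(\tilde{\theta})| \leq |\Lambda(\theta)| + 2\Delta$. Hence
\begin{equation}
|\tilde{\theta} - \theta| \leq C (e_\omega + \Delta) \: .
\label{eq_pilot}
\end{equation}
Next, apply~(\ref{eq_mean}) given $X$, where now $c = c(X) \in [2/3,2]$, and write $b/\hat{b} = 1 + (b - \hat{b})/\hat{b}$. By~(\ref{eq_main}), the first part contributes $c(X)(\theta - t)$. For the second part we use that $\mu$ is Lipschitz in $\eta$, together with the Cauchy-Schwarz inequality. With $\bar{c} = \E\, c(X) \geq 2/3$, this gives
\begin{equation}
|\Psi(t) - \bar{c}\, (\theta - t)| \leq C_1 e_b \left( |\theta - t| + e_\omega \right) .
\label{eq_linear}
\end{equation}
In particular $|\Psi_n(\theta)| \leq C_1 e_b e_\omega + \Delta$. By the definition of $\hat{\theta}$,
\begin{equation}
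|\Psi_n(\hat{\theta})| + |\hat{\theta} - \tilde{\theta}|/3 \leq |\Psi_n(\theta)| + |\theta - \tilde{\theta}|/3 \: .
\label{eq_basic}
\end{equation}

If $C_1 e_b \leq 1/6$, then~(\ref{eq_linear}) gives $|\Psi_n(\hat{\theta})| \geq |\hat{\theta} - \theta|/2 - C_1 e_b e_\omega - \Delta$. With~(\ref{eq_basic}) and the triangle inequality, $|\hat{\theta} - \theta|/6 \leq 2 C_1 e_b e_\omega + 2\Delta$. If $C_1 e_b > 1/6$, then~(\ref{eq_basic}) gives $|\hat{\theta} - \theta| \leq 3 |\Psi_n(\theta)| + 2 |\tilde{\theta} - \theta|$, and we use~(\ref{eq_pilot}) with $e_\omega \leq 6 C_1 e_b e_\omega$. In both cases the claim follows by taking expectations.
\end{proof}

\thgeneral*
\begin{proof}
We repeat the construction for Theorem~\ref{th_main} at the $p$ base points $a_j$, with $\epsilon_0 = 1/(2 \max |\psi|)$. The multi-index $\nu$ now has $p$ components, $w_\nu = \prod_i (1 + \nu_i)$, and $\lambda_\nu = 2^{-p} \delta w_\nu^{-2}$. We take $\delta$ small enough for the intervals $[a_j,a_j + \delta]$ to be disjoint subsets of $[0,1]$, set $k = 1 + \kappa$, and omit $\psi_0$. With $G = \avg \mu$, the same estimates show that the operator $u \mapsto \int d_u (1 + \kappa) G \da$ on $\cW^p$ is within $O(\delta)$ of $u \mapsto \sum_j u_j G(a_j)$. By assumption the latter has a uniformly bounded inverse. For small $\delta$ we can thus solve $\int d_u\, k\, G \da = \avg \tau$, smoothly in $\eta'$. Taking the inner product with $\eta - \eta'$ gives the claim.
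\end{proof}

\thpairs*
\begin{proof}
We identify $(\omega,f)$ with the probability vector $P = (f_a (1 - \mu_a), f_a \mu_a)_{a \in \cA} \in \R^{2K}$. Let $U_u$ and $V_v$ be the spans of the vectors $P$ with $\alpha = u$ and with $\beta = v$, respectively. By assumption, $R = \max_{u,v} \dim(U_u + V_v) < 2K$. Since $\alpha$ and $\beta$ are open maps, linearly independent vectors in two level sets can be approximated in all nearby level sets. So the maximum is attained on an open set of pairs, whose preimage $\mathcal{O} \subseteq \Omega \times \cF$ is open and nonempty.

Let $\mathcal{U}$ be the set of subspaces $U$ with $\dim(U + V_v) \leq R$ for all $v$. Let $\mathcal{V}$ be the set of subspaces $V$ with $\dim(U + V) \leq R$ for all $U \in \mathcal{U}$. If we represent subspaces by their orthogonal projections, both sets are real algebraic. We use three standard facts \citep[Chapter~2]{bochnak1998}: projections of semialgebraic sets are semialgebraic; a semialgebraic set is a finite union of connected smooth manifolds; and one with empty interior lies in the zero set of a nonzero polynomial. By the first fact, the cone
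\[
\Sigma = \bigcup \left\{ U \cap V \;:\; U \in \mathcal{U},\ V \in \mathcal{V},\ \dim(U + V) = R \right\}
\]
is semialgebraic. It contains $\mathcal{O}$.

Split $\mathcal{U}$ and $\mathcal{V}$ into connected manifolds. In a product of two such pieces, the pairs with $\dim(U + V) = R$ form an open set, over which $U \cap V$ is a smooth vector bundle. The tangent spaces of this bundle are spanned by curves along which either $U$ or $V$ is fixed. Along such a curve, the point $P \in U \cap V$ stays in the fixed subspace. As in Terracini's lemma on secant varieties, the differential of $(U,V,P) \mapsto P$ thus has its image in $U + V \neq \R^{2K}$. By Sard's theorem $\Sigma$ has measure zero, so a nonzero polynomial $Q$ vanishes on it.

The polynomial $Q\big((f_a (1 - t_a), f_a t_a)_{a \in \cA}\big)$ in $(f,t) \in \R^{2K}$ is nonzero, because the image of the substitution has nonempty interior. Since $\Sigma$ is a cone, this polynomial vanishes at $t_a = \mu(a,\theta,\omega)$ for $\omega$ in an interval and $f$ in an open subset of $\R^K$. Any nonzero coefficient of a monomial in $f$ gives the required equation. For the probit link and $\theta \neq 0$, it contradicts the algebraic independence shown in the proof of Corollary~\ref{th_probit}.
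\end{proof}

\end{document}
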